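# HOW MUCH RELIABILITY CAN A PILOT SAMPLE CERTIFY? SHARP LIMITS FOR HIGH-DIMENSIONAL POLICY GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy-gradient batch of $n$ trajectories can point against the population gradient. A recent paper bounds the probability of this event from $m$ pilot trajectories, knowing only a bound $B$ on the gradient norm. We determine how far any certificate valid under that assumption can go in high dimension. Let $d\to\infty$ with $B=2\sqrt d$ and $n$ fixed. Fix the law of a gradient sample along the true direction, with positive mean $\mu$ and compact infinite support, and take the worst case over sub-Gaussian problems with that law.

For $m\ll d^{2/3}$, no risk bound below one can be certified, even if the true risk is zero. For $d^{2r/(2r+1)}\ll m\ll d^{(2r+2)/(2r+3)}$, the best certificate equals the largest risk compatible with the first $2r$ directional moments. For $r\ge1$ this value decays like $n^{1-2r}$, with an explicit constant. One finite-sample valid procedure attains all these levels. For certificates of the form $e^{-nI}$ and polynomial pilots with $m\gg\sqrt d$, the best exponent is $(1+o(1))(\mu/B)\log(m/\sqrt d)$. The main lower bound is a total-variation estimate between two hidden-direction models with matching moments.

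## 1 INTRODUCTION

Policy-gradient methods move a policy along an average of one-trajectory gradient estimates. Anonymous (2026) studies the probability that this average has negative inner product with the population gradient. That paper shows that finitely many conventional descriptors, such as moments, do not identify this risk. It then obtains a certificate from raw pilot trajectories, using a confidence cone for the direction and a held-out moment-generating function. The certificate needs only a norm bound, but the reported experiments find it conservative and sensitive to that bound. This raises the question studied here: *how much of the loss belongs to one procedure, and how much is shared by every valid certificate?*

Consider a problem in which every gradient sample has a nonnegative component along the true direction, with isotropic noise in the other directions. No batch ever points the wrong way. An auditor who knows the direction can certify a small risk at a given batch size, using a pilot whose size does not depend on the dimension. An auditor who does not know it must also exclude unsafe problems that produce similar pilots.

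We show that a pilot of size $d^\gamma$, $\gamma<1$, cannot exclude a bounded alternative that matches sufficiently many directional moments, and we find exactly how many. The identification problem for finite descriptor menus therefore returns when the auditor keeps all the raw data.

**Contributions.** Our asymptotic results hold in the regime of Section 3.1, with a fixed compactly supported directional law and $B=2\sqrt d$.

1. We find the optimal fixed-batch certificate, in the worst case over sub-Gaussian problems, between consecutive pilot scales $d^{2/3},d^{4/5},d^{6/7},\dots$
2. We prove that two Gaussian hidden-direction problems with positive mean, whose directional moments first differ at order $k\ge2$, become distinguishable at pilot size $d^{k/(k+1)}$. There is no logarithmic gap.
3. We construct a matching certificate whose validity requires only the norm bound.
4. For polynomial pilots with $m\gg\sqrt d$, we find the best exponential certificate, including its constant.

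## 2 Related work and the unresolved gap

**Batch sizing and certification.** Adaptive sampling controls gradient quality through variance estimates or concentration assumptions (Papini et al., 2017; Bollapragada et al., 2018). Wang (2026) proves lower bounds for sequentially certifying that one policy improves on another. Our target and validity requirement are those of Theorem 5 in Anonymous (2026). The negative results of that paper concern rules that see a descriptor menu, and do not restrict rules that see the pilot.

**Estimation from fewer samples than dimensions.** Sample sizes of the form $d^{1-1/k}$ arise in estimating spectra and learnability (Kong & Valiant, 2017; 2018). We use their principle that polynomial functionals can be estimated before the underlying vector can be learned. Fan et al. (2026) show that $p^{1-o(1)}$ samples are necessary and sufficient to estimate the prior in $p$-dimensional linear regression. They note that the dependence of their error bound on the moment order is not tight. Our model is different. In it we obtain the threshold at each order, and our confidence bounds must remain valid when the regularity assumptions fail.

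**Hidden-direction lower bounds.** Our hard instances come from non-Gaussian component analysis. Diakonikolas et al. (2017) prove statistical-query lower bounds for such instances by moment matching. They also prove a sample lower bound for testing a mean-zero instance against a Gaussian. Here the mean is nonzero, so both hypotheses are distinguishable from that Gaussian once $m\gg\sqrt d$, and they must be compared directly. Rush et al. (2022) treat such planted-versus-planted problems for low-degree tests. Our bound covers all tests.

**Classical ingredients.** Probability bounds from moments are classical (Bertsimas & Popescu, 2005). Proposition 1 uses the one-large-jump argument of Fuk & Nagaev (1971), and Theorem 4(a) uses the contamination idea of Bahadur & Savage (1956). The signal-norm estimate in Appendix E follows the approach of Chen & Qin (2010) and Blanchard & Fermanian (2021).

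## 3 Methodology and Theory

We first state the optimal certificate, then give the lower bound and construction behind it. The last subsection treats exponential certificates. All proofs are in the appendix.

### 3.1 Problem formulation and the certification question

Let $X\in\mathbb R^d$ be a one-trajectory gradient with $\|X\|\le B$ and mean $g\ne0$. Put $\mu=\|g\|$ and $u=g/\mu$. The *directional law* $A$ is the law of $\langle X,u\rangle$. For a law $\nu$ on $\mathbb R$ and i.i.d. $Z_i\sim\nu$, write

$$M_j(\nu)=\mathbb EZ_1^j,\qquad \mathcal R_n(\nu)=\mathbb P\Big(\sum_{i=1}^nZ_i<0\Big),\qquad \overline{\mathcal R}_n(\nu)=\mathbb P\Big(\sum_{i=1}^nZ_i\le0\Big).$$

The strict wrong-direction risk is $\mathcal R_n(A)$. Fix $\delta\in(0,1/2)$.

**Definition 1 (Valid certificate).** *A certificate maps $m$ i.i.d. pilot gradients to numbers $(\widehat{\mathcal R}_n)_{n\ge1}$. It is valid if, for every law on $\{\|x\|\le B\}$ with nonzero mean, with probability at least $1-\delta$ we have $\mathcal R_n(A)\le\widehat{\mathcal R}_n$ for all $n$.*

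Every such law arises from REINFORCE. Draw a context $x$ from it, choose $\omega\in\{-1,1\}$ with probability proportional to $e^{\omega\langle\theta,x\rangle}$, and pay reward $\omega$. At $\theta=0$ the gradient sample is $\omega\cdot\omega x=x$, and the action and reward are independent of $x$. Our lower bounds therefore also cover certificates that see whole trajectories.

In asymptotic statements, $d\to\infty$, $m=m(d)$ and $B=2\sqrt d$. Thus the signal is comparable to the noise in one coordinate. We write $a\ll b$ for $a/b\to0$.

**Definition 2 (Regular sequence).** *Fix a compactly supported law $A$ with mean $\mu>0$. A sequence of gradient laws on the balls of radius $2\sqrt d$ is regular if each has directional law $A$ and, for some $K$ independent of $d$,*

$$\mathbb E\exp(\langle X,v\rangle^2/K^2)\le2\qquad\text{for all unit vectors }v.$$

Regularity is used to evaluate certificates. It is never assumed for their validity.

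Let $P_{A,u}$ be the law of $Zu+\xi$. Here $Z\sim A$, and $\xi$ is an independent standard Gaussian vector in $u^\perp$ conditioned on $\|\xi\|^2\le2d$. For large $d$ these laws are regular, whatever the directions. Let $Q_A$ be the law of the pilot when $u$ is drawn once, uniformly from the sphere.

### 3.2 The optimal certificate at each pilot scale

For an integer $r\ge0$, define

$$\Psi_{n,r}(A)=\sup\{\mathcal R_n(\nu):M_j(\nu)=M_j(A)\text{ for }1\le j\le2r\}.$$

In particular, $\Psi_{n,0}=1$.

**Theorem 1 (Sharp pilot-size law).** *There is a valid certificate $\widehat{\mathcal R}^\star$, depending only on the pilot, $B$ and $\delta$, for which the following holds. Fix $n\ge1$, $r\ge0$, $\eta>0$, and a law $A$ with positive mean and compact infinite support.*

*(a) If $m\ll d^{(2r+2)/(2r+3)}$, every valid certificate satisfies*

$$\liminf_{d\to\infty}Q_A\big(\widehat{\mathcal R}_n\ge\Psi_{n,r}(A)-\eta\big)\ge1-\delta.$$

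*(b) If $m\gg d^{2r/(2r+1)}$, then on every regular sequence with directional law $A$,*

$$\mathbb P\big(\widehat{\mathcal R}^\star_n\le\Psi_{n,r}(A)+\eta\big)\to1.$$

Part (a) averages over directions, so it also holds along some regular sequence $P_{A,u_d}$. Between the two pilot scales, the optimal worst-case certificate is therefore exactly $\Psi_{n,r}(A)$. The obstruction applies to every such $A$, including laws with no adverse tail.

The next result evaluates this limit for large batches. Let $h_r(A)>0$ be the minimum of $\int p^2\,dA$ over monic polynomials $p$ of degree $r$.

**Proposition 1 (Polynomial certifiable risk).** *For $A$ as in Theorem 1 and fixed $r\ge1$,*

$$\Psi_{n,r}(A)=(1+o(1))\,\frac{h_r(A)}{\mu^{2r}\,n^{2r-1}}\qquad(n\to\infty).$$

The true risk is exponentially small in $n$, by Hoeffding's inequality. Each new pilot scale improves the certifiable decay by only two powers of $n$.

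**Corollary 1 (Pilot size needed to reach the true risk).** *Suppose also that $A$ is atom-free. If $m\ge d^{1-o(1)}$, then $\widehat{\mathcal R}^\star_n\le\mathcal R_n(A)+o_P(1)$ for every fixed $n$ on every regular sequence. If $m\le d^\gamma$ for a fixed $\gamma<1$, then for each sufficiently large fixed $n$, no valid certificate has this property on every regular sequence.*

### 3.3 What a sublinear pilot can distinguish

**Theorem 2 (Sharp threshold for the $k$th directional moment).** *Fix $k\ge2$ and $L>0$. Let $A_0,A_1$ be laws on $[-L,L]$ with positive mean and equal moments of orders $1,\dots,k-1$. For $m\ge\sqrt d$,*

$$\boxed{\ \mathrm{TV}(Q_{A_0},Q_{A_1})\le C_{k,L}\Big(\frac{m^{k+1}}{d^k}\Big)^{1/2}.\ }\tag{1}$$

*The distance tends to zero whenever $m\ll d^{k/(k+1)}$. For fixed $A_0,A_1$ with different $k$th moments, it tends to one whenever $m\gg d^{k/(k+1)}$.*

Changing the directional law of one observation moves the pilot law by $O((m/d)^{k/2})$. Summing over observations would multiply this by $m$. We show that the individual changes are nearly orthogonal, which gives the factor $\sqrt m$ in (1).

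### 3.4 Constructive finite-sample certification

We build a confidence set for the inner products of the unknown $g$ with one block of the pilot.

Fix $k\ge2$ and $t\ge1$, and suppose $s=\lfloor m/(k+2)\rfloor\ge2$. Arrange disjoint pilot blocks as the rows of $s\times d$ matrices $\mathbf X_0,\dots,\mathbf X_{k+1}$. Products and powers of vectors in $\mathbb R^s$ are coordinatewise. Write $\operatorname{av}(v)=s^{-1}\sum_iv_i$ and $|v|_p=\operatorname{av}(|v|^p)^{1/p}$. Matrix norms are operator norms. Define

$$\tau=\max_{x\text{ a row of }\mathbf X_{k+1}}\|\mathbf X_0x\|,\qquad Y(x)=\mathbf X_0x\,\mathbf 1\{\|\mathbf X_0x\|\le\tau\},\qquad \Lambda=\max_{1\le l\le k+1}\|\mathbf X_0\mathbf X_l^\top\|.$$

For $1\le l\le k$, let $y_l$ be the average of $Y(x)$ over the rows of $\mathbf X_l$. Put $T_j=\operatorname{av}(y_1\cdots y_j)$ and $\varepsilon=\varepsilon_1+\varepsilon_2$, where

$$\varepsilon_1=s^{-1/(2k)}\max\Big\{\frac{12t\Lambda}{s},|y_1|_{2k},\dots,|y_k|_{2k}\Big\},\qquad \varepsilon_2=\frac{tB\|\mathbf X_0\|}{s^{1+1/k}}.$$

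The confidence set is

$$\mathcal C=\big\{v\in\mathbb R^s:\ |T_j-\operatorname{av}(v^j)|\le(|v|_k+\varepsilon)^j-|v|_k^j\ \text{ for }1\le j\le k\big\}.\tag{2}$$

**Theorem 3 (Directional moments without a known direction).**

*(a) For every law on $\{\|x\|\le B\}$, we have $\mathbb P(\mathbf X_0g\in\mathcal C)\ge1-4k^2e^{-t}$.*

*(b) Fix $k$ and $t$. On a regular sequence with $m\gg d^{k/(k+1)}$, we have $\varepsilon\to0$ and $T_j\to\mu^jM_j(A)$ in probability for $j\le k$.*

Let $\nu_v$ be the empirical law of the coordinates of $v$. For each $r\ge1$ with $m\ge4r+4$, use (2) with $k=2r$ and $t=\log(20r^22^r/\delta)$, and set

$$\widehat{\mathcal R}^{(r)}_n=\sup_{v\in\mathcal C}\overline{\mathcal R}_n(\nu_v)+n\sqrt{\frac t{2s}},\qquad \widehat{\mathcal R}_n^\star=\min\Big\{1,\inf_r\widehat{\mathcal R}_n^{(r)}\Big\}.\tag{3}$$

An empty supremum is zero. This is the certificate of Theorem 1.

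Odd moments of order three and above can also be estimated at their thresholds. They create no further steps in Theorem 1, because an arbitrarily small, distant mass can adjust the highest odd moment (Lemma 2).

### 3.5 Certificates with an exponential rate

The certificate of Anonymous (2026) has the form $e^{-n\widehat I}$, with one exponent for all batch sizes. This form has its own limit.

**Theorem 4 (Logarithmic law for certifiable exponents).**

*(a) For any $d,m,B$, any valid certificate $e^{-n\widehat I}$, and any gradient law on $\{\|x\|\le B\}$ with $\mu>0$, with probability at least $1-2\delta$,*

$$\widehat I\le q\,[\log(2mq)]_+,\qquad q=\frac{\mu}{B+\mu}.$$

*(b) Let $B=2\sqrt d$ and $\sqrt d\ll m\le d^{O(1)}$. There is a valid certificate $e^{-n\widehat I}$ such that, on every regular sequence,*

$$\widehat I\ge(1-o_P(1))\,\frac\mu B\log\frac m{\sqrt d}.$$

The two bounds agree asymptotically in the regime of (b). Part (a) also shows that sensitivity to a loose norm bound is unavoidable for exponential certificates. Keeping a fixed positive exponent as $B/\mu$ grows requires a pilot exponential in $B/\mu$.

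## 4 A worked example

Let $A$ be uniform on $[0,2]$, so the true risk is zero at every batch size. The Legendre polynomials give $h_1=1/3$, $h_2=4/45$ and $h_3=4/175$.

| Pilot size | Optimal certificate as $d\to\infty$ | Asymptotic value as $n\to\infty$ |
|---|---|---|
| $m\ll d^{2/3}$ | $1$ | $1$ |
| $d^{2/3}\ll m\ll d^{4/5}$ | $\Psi_{n,1}(A)$ | $1/(3n)$ |
| $d^{4/5}\ll m\ll d^{6/7}$ | $\Psi_{n,2}(A)$ | $4/(45n^3)$ |
| $d^{6/7}\ll m\ll d^{8/9}$ | $\Psi_{n,3}(A)$ | $4/(175n^5)$ |

Table 1: **Certifiable risk for a problem with zero true risk.** The entries follow from Theorem 1 and Proposition 1.

In every row, any valid exponential certificate reports $1-o(1)$ at fixed $n$, with probability at least $1-2\delta$. Certificate (3) attains the tabulated limits, and no valid certificate improves on them in the worst case.

## 5 Conclusion and scope

When only a norm bound is known, a polynomially sublinear pilot supports the same worst-case guarantee as finitely many directional moments. We have determined their number and attained the resulting bound.

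Validity holds at finite sample sizes for all bounded laws. Optimality in Theorem 1 is asymptotic, with the directional law and batch size fixed, and attainment assumes sub-Gaussian projections. Proposition 1 takes the large-batch limit after the large-dimension limit. We do not determine the optimal value when $m\asymp d^{2r/(2r+1)}$ or when $n$ grows with $d$. We also do not claim that the supremum in (3) is efficiently computable.

## A THE ONE-DIMENSIONAL MOMENT PROBLEM

In this appendix $A$ has compact infinite support, so all its Hankel matrices $(M_{i+j}(A))_{0\le i,j\le r}$ are positive definite.

### A.1 Exact moment matching

The first lemma is classical.

**Lemma 1.** *If $x_0=1$ and $(x_{i+j})_{0\le i,j\le r}$ is positive definite, then for any real $x_{2r+1}$ some finitely supported law has moments $x_1,\dots,x_{2r+1}$.*

*Proof.* Otherwise, separate this vector from the convex hull of $\{(y,\dots,y^{2r+1}):y\in\mathbb R\}$. This gives a nonzero polynomial $p(y)=\sum_{j=0}^{2r+1}p_jy^j$ that is nonnegative on $\mathbb R$ and has $\sum_jp_jx_j=0$. Such a polynomial is a sum of squares of polynomials of degree at most $r$, contradicting positive definiteness. □

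**Lemma 2 (Moment repair).** *Fix $n\ge1$, $r\ge0$ and $\eta\in(0,1)$. There is $\kappa>0$ with the following property. If the first $2r$ moments of $\nu$ are within $\kappa$ of those of $A$, then some compactly supported $A'$ has exactly the same first $2r+1$ moments as $A$ and satisfies*

$$\mathcal R_n(A')\ge\overline{\mathcal R}_n(\nu)-\eta.$$

*In particular, $\overline{\mathcal R}_n(\nu)\le\Psi_{n,r}(A)+\eta$.*

*Proof.* Condition $\nu$ on a large interval and shift it slightly to the left. This gives a compactly supported $\nu'$ with $\mathcal R_n(\nu')\ge\overline{\mathcal R}_n(\nu)-\eta/2$, whose first $2r$ moments are within $2\kappa$ of those of $A$. Put $w=\eta/(2n)$ and

$$x_j=\frac{M_j(A)-(1-w)M_j(\nu')}{w},\qquad0\le j\le2r+1.$$

For $j\le2r$ we have $|x_j-M_j(A)|\le2\kappa/w$. For small $\kappa$, Lemma 1 therefore provides a finitely supported $\nu''$ with moments $x_j$. The law $A'=(1-w)\nu'+w\nu''$ has the required moments, and

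$$\mathcal R_n(A')\ge(1-w)^n\mathcal R_n(\nu')\ge\mathcal R_n(\nu')-\eta/2.\qquad\square$$

### A.2 Proof of Proposition 1

Fix $\eta\in(0,1)$ and write $h=h_r(A)$.

*Lower bound.* Put $D=(1+\eta)n\mu$ and $w=(1-\eta)hD^{-2r}$. The numbers

$$x_j=\frac{M_j(A)-w(-D)^j}{1-w}$$

converge to $M_j(A)$ for $j<2r$, and $x_{2r}\to M_{2r}(A)-(1-\eta)h$. If a nonzero polynomial $p$ of degree at most $r$ has $r$th coefficient $c$, then

$$\int p^2\,dA-(1-\eta)hc^2\ge\eta\int p^2\,dA>0.$$

So the limiting Hankel matrix is positive definite. For large $n$, Lemma 1 gives a law $\nu_n$ with moments $x_j$. Its mean tends to $\mu$ and its variance is bounded.

The law $(1-w)\nu_n+w\delta_{-D}$ matches the first $2r$ moments of $A$. Exactly one of $n$ draws comes from its second component with probability $(1-o(1))nw$. On this event the other draws sum to less than $D$ with probability $1-o(1)$, by Chebyshev's inequality. Hence $\Psi_{n,r}\ge(1-o(1))nw$.

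*Upper bound.* Let the $Z_i$ be i.i.d. from any law matching $2r$ moments of $A$. All estimates below are uniform over such laws. Put $c=\eta\mu/(4r)$. If $\sum_iZ_i<0$, one of the following occurs:

1. Some $Z_i$ is at most $-(1-\eta)n\mu$.
2. Two of the $Z_i$ are below $-cn$.
3. $\sum_i\max\{Z_i,-cn\}\le(1-\eta)n\mu$.

Indeed, if the first two events fail, truncation raises the sum by less than $(1-\eta)n\mu$.

Markov's inequality for the square of the minimizing monic polynomial bounds the first probability by $(1+o(1))nh/((1-\eta)n\mu)^{2r}$. The second probability is $O(n^{2-4r})=o(n^{1-2r})$.

The truncated variables have means in $[\mu,\sqrt{M_2(A)}]$ and variances at most $M_2(A)$. For large $n$ they lie at most $b=2cn$ below their means. Bennett's inequality with $x=\eta n\mu$ bounds the third probability by

$$\Big(\frac{enM_2(A)}{bx}\Big)^{x/b}=O(n^{-2r}).$$

Letting $\eta\downarrow0$ in both bounds proves the proposition. □

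## B PROOF OF THE SHARP TESTING THRESHOLD

We first prove (1). Constants may depend on $k$ and $L$. We may assume that $d$ is large and $m\le d^{k/(k+1)}$, since otherwise (1) is trivial. With $\rho=\sqrt{m/d}$,

$$d^{-1/4}\le\rho\le1,\qquad\sqrt m\,\rho^k\le1.\tag{4}$$

Removing the conditioning on $\|\xi\|^2\le2d$ changes each pilot law by at most $me^{-cd}$ in total variation. This is absorbed in (1), so we work with unconditioned noise.

### B.1 Reduction to a shifted Wishart law

The pilot matrix has the law of $[z\ \ G]\,O$. Here $z$ has $m$ i.i.d. coordinates from the directional law, $G$ is an $m\times(d-1)$ standard Gaussian matrix, and $O$ is Haar orthogonal, all independent. Given $[z\ \ G]$, the law of the pilot depends only on

$$W=zz^\top+V,\qquad V=GG^\top.$$

It therefore suffices to compare the laws of $W$. Fix a measurable $F$ with $|F|\le1$ and set $f(z)=\mathbb EF(zz^\top+V)$.

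Let $a=(d-m-2)/2$. By the Wishart density formula, the density of $W$ given $z$, on positive definite matrices, is

$$p_z(W)=c_{m,d}\det(W)^ae^{-\operatorname{tr}W/2}\,(1-z^\top W^{-1}z)_+^a\,e^{\|z\|^2/2}.$$

Fix $z\in[-L,L]^m$ and an index $i$, and define

$$\alpha=e_i^\top V^{-1}z,\qquad\beta=e_i^\top V^{-1}e_i,\qquad\zeta=z^\top V^{-1}z,\qquad b=\beta(1+\zeta)-\alpha^2.$$

For $z'=z+te_i$, the rank-two determinant formula gives

$$\frac{\det(V+zz^\top-z'z'^\top)}{\det V}=(1+\zeta)(1-\zeta-2t\alpha-t^2\beta)+(\zeta+t\alpha)^2=1-2\alpha t-bt^2.$$

Thus, at $W=zz^\top+V$ and for small $t$,

$$\frac{p_{z+te_i}(W)}{p_z(W)}=(1-2\alpha t-bt^2)^a\,e^{tz_i+t^2/2}=:\sum_{j\ge0}S_{ij}t^j.\tag{5}$$

We use three standard facts.

- The inverse Wishart mean is $\mathbb EV^{-1}=I/(2a)$.
- For $x\ge1$, $\mathbb P\big(\|V^{-1}\|^{1/2}\ge ex\sqrt{d-1}/(d-m)\big)\le x^{-(d-1-m)}$ (Halko et al., 2011, Proposition 10.4). Hence $\|V^{-1}\|$ has $L^q$ norm $O(1/d)$ for each fixed $q$.
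- A Sobolev function $U$ of a standard Gaussian vector satisfies $\|U-\mathbb EU\|_{L^q}\le C_q\|\nabla U\|_{L^q}$ (Pisier, 1986). For $q=2$ the constant is one.

Since $a>2k$, the density $p_z$ is $2k$ times continuously differentiable in $z$, and its derivatives vanish wherever it vanishes. Locally in $z$, they are dominated by a multiple of the integrable function $(1+\|W^{-1}\|)^{2k}p_0(W)$. Differentiating under the integral gives

$$\partial_i^jf(z)/j!=\mathbb E[F(W)S_{ij}],\qquad j\le2k.\tag{6}$$

### B.2 Size of the higher-order scores

Write $U=\mathcal O(x)$ if, for each fixed $q$ and all large $d$,

$$\|U\|_{L^q}+\|\nabla_GU\|_{L^q}\le C_qx,$$

uniformly in $m$, $z$ and $i$. By Hölder's inequality, $\mathcal O(x)\mathcal O(y)=\mathcal O(xy)$.

For deterministic $x,y\in\mathbb R^m$,

$$\nabla_G(x^\top V^{-1}y)=-V^{-1}(xy^\top+yx^\top)V^{-1}G.$$

The Frobenius norm of this matrix is at most $2\|x\|\|y\|\|V^{-1}\|^{3/2}$. It is also the weak gradient, because almost every coordinate line avoids the rank-deficient matrices. The three facts above give

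$$x^\top V^{-1}y=\frac{\langle x,y\rangle}{2a}+\mathcal O\big(\|x\|\|y\|d^{-3/2}\big).$$

Consequently,

$$\alpha=\frac{z_i}{2a}+\mathcal O(\rho/d),\qquad\beta=\frac1{2a}+\mathcal O(d^{-3/2}),\qquad\zeta=\mathcal O(\rho^2),$$

and both $\alpha$ and $b$ are $\mathcal O(1/d)$.

Write the logarithm of (5) as $\sum_{p\ge1}\lambda_pt^p$. By (4),

$$\lambda_1=z_i-2a\alpha=\mathcal O(\rho),\qquad\lambda_2=\tfrac12-a\beta-a\beta\zeta-a\alpha^2=\mathcal O(d^{-1/2}+\rho^2)=\mathcal O(\rho^2).$$

For $p\ge3$, $\lambda_p/a$ is a fixed linear combination of monomials $\alpha^lb^{l'}$ with $l+2l'=p$. Hence

$$\lambda_p=\mathcal O(d^{1-\lceil p/2\rceil})=\mathcal O(d^{-p/4})=\mathcal O(\rho^p).$$

Each $S_{ij}$ is a fixed linear combination of products of the $\lambda_p$ whose indices sum to $j$. Therefore

$$S_{ij}=\mathcal O(\rho^j),\qquad j\le2k.\tag{7}$$

### B.3 Near-orthogonality across observations

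Let $\mathbb E_i$ integrate out row $i$ of $G$. We claim that

$$\mathbb E_iS_{ij}=0,\qquad1\le j\le2k.\tag{8}$$

By rotational invariance, the law of $V$ given the other rows depends only on the minor $V^{(i)}$ obtained by deleting row and column $i$. So $\mathbb E_iS_{ij}=\mathbb E[S_{ij}\mid V^{(i)}]$. Apply (6) to an arbitrary bounded function of the corresponding minor of $W$. Its expectation does not depend on $z_i$, which proves (8).

Now let $U_1,\dots,U_m$ be Sobolev functions with $\mathbb E_iU_i=0$. The $\mathbb E_i$ are commuting orthogonal projections, so for $i\ne l$,

$$\mathbb E[U_iU_l]=\mathbb E\big[(U_i-\mathbb E_lU_i)(U_l-\mathbb E_iU_l)\big].$$

Using $2xy\le x^2+y^2$ and then the Poincaré inequality in each row,

$$\mathbb E\Big(\sum_iU_i\Big)^2\le\sum_i\mathbb EU_i^2+\sum_{i\ne l}\mathbb E(U_i-\mathbb E_lU_i)^2\le\sum_i\big(\mathbb EU_i^2+\mathbb E\|\nabla_GU_i\|_F^2\big).\tag{9}$$

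This is a product-space form of the familiar $L^2$ bound for Skorokhod integrals.

### B.4 Interpolation

We use Lindeberg's replacement method in continuous form. Put $A_\theta=(1-\theta)A_0+\theta A_1$, and let $z^{i\to y}$ denote $z$ with coordinate $i$ replaced by $y$. Then

$$\frac d{d\theta}\int f\,dA_\theta^{\otimes m}=\int\mathcal Df\,dA_\theta^{\otimes m},\qquad\mathcal Df(z)=\sum_i\int f(z^{i\to y})\,(A_1-A_0)(dy).$$

By (6), (7) and Taylor's theorem, uniformly over $z\in[-L,L]^m$ and $y\in[-L,L]$,

$$f(z^{i\to y})=\sum_{j<2k}(y-z_i)^j\,\mathbb E[FS_{ij}]+O(\rho^{2k}).$$

Moment matching removes the terms with $j<k$. Hence

$$\mathcal Df(z)=\mathbb E\Big[F\sum_iU_i\Big]+O(m\rho^{2k}),\qquad U_i=\sum_{j=k}^{2k-1}S_{ij}\int(y-z_i)^j\,(A_1-A_0)(dy).$$

By (7) and (8), $U_i=\mathcal O(\rho^k)$ and $\mathbb E_iU_i=0$. Equations (9) and (4) give

$$|\mathcal Df(z)|\le C(\sqrt m\rho^k+m\rho^{2k})\le2C\sqrt m\rho^k.$$

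Integrating over $\theta$ proves (1).

Total variation is nondecreasing in $m$, and $\sqrt d\ll d^{k/(k+1)}$. So the distance tends to zero for every $m\ll d^{k/(k+1)}$. If $m\gg d^{k/(k+1)}$ and the $k$th moments differ, the rotation-invariant statistic $T_k$ has different limits under the two laws, by Theorem 3(b). This completes the proof of Theorem 2. □

## C PROOF OF THE MOMENT CONFIDENCE THEOREM

### C.1 Finite-sample coverage

Let $v^*=\mathbf X_0g$ and $w=\mathbb E[Y(X)\mid\mathbf X_0,\tau]$, where $X$ is a fresh gradient.

Given $\mathbf X_0$, the threshold $\tau$ is the maximum of $s$ independent copies of $\|\mathbf X_0X\|$. The mass above this maximum exceeds $t/s$ with probability at most $(1-t/s)_+^s\le e^{-t}$. Outside that event, $\|v^*-w\|\le tB\|\mathbf X_0\|/s$. Since $k\ge2$,

$$|v^*-w|_k\le s^{-1/k}\|v^*-w\|\le\varepsilon_2.\tag{10}$$

Next, telescope the product:

$$T_j-\operatorname{av}(w^j)=\frac1s\sum_{l=1}^j\langle c_{jl},y_l-w\rangle,\qquad c_{jl}=y_1\cdots y_{l-1}w^{j-l}.\tag{11}$$

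The vector $c_{jl}$ and the map $Y$ do not depend on block $l$.

Theorem 4 of Maurer & Pontil (2009) has the following two-sided form. For $s$ i.i.d. variables in an interval of length $D$, with sample variance $\widehat V$, the sample mean is within

$$\sqrt{2\widehat Vt/s}+\frac{7Dt}{3(s-1)}$$

of the mean with probability at least $1-4e^{-t}$.

Apply this to $\langle c_{jl},Y(x)\rangle$ on block $l$, conditionally on the other blocks. Here $D=2\tau\|c_{jl}\|\le2\Lambda\|c_{jl}\|$ and $\widehat V\le\Lambda^2\|c_{jl}\|^2/(s-1)$. Thus

$$|\langle c_{jl},y_l-w\rangle|\le12t\Lambda\|c_{jl}\|/s.\tag{12}$$

The probability that (10) or any instance of (12) fails is at most $(1+2k(k+1))e^{-t}\le4k^2e^{-t}$. Assume that none fails.

Hölder's inequality and $|w|_{2k}\le s^{1/(2k)}|w|_k$ give

$$\|c_{jl}\|=\sqrt s\,|c_{jl}|_2\le s^{1/2+(j-1)/(2k)}\varepsilon_1^{l-1}|w|_k^{j-l}.$$

Also $12t\Lambda/s\le s^{1/(2k)}\varepsilon_1$. Since $j\le k$, term $l$ of (11), including its factor $1/s$, is at most $\varepsilon_1^l|w|_k^{j-l}$ in absolute value. With $x=|v^*|_k$, equation (10) yields

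$$|T_j-\operatorname{av}(w^j)|\le(x+\varepsilon_2+\varepsilon_1)^j-(x+\varepsilon_2)^j.$$

The binomial theorem, Hölder's inequality and (10) also give

$$|\operatorname{av}(w^j)-\operatorname{av}((v^*)^j)|\le(x+\varepsilon_2)^j-x^j.$$

Adding these inequalities shows that $v^*\in\mathcal C$.

### C.2 Width on regular sequences

Suppose an $s\times p$ matrix $H$ has independent rows satisfying the exponential bound of Definition 2. For a unit vector $v$, Markov's inequality gives $\mathbb P(\|Hv\|^2>K^2x)\le2^se^{-x}$. A $1/2$-net of size at most $5^p$ then gives $\|H\|=O_P(\sqrt{s+p})$.

Apply this to $\mathbf X_0$. Apply it also, conditionally on $\mathbf X_0$, to each $\mathbf X_l$ restricted to the row space of $\mathbf X_0$, which has dimension at most $s$. We obtain

$$\|\mathbf X_0\|=O_P(\sqrt{s+d}),\qquad\Lambda/s=O_P(\sqrt{1+d/s}).$$

The assumption on $m$ says that $d/s^{1+1/k}\to0$. Hence $\varepsilon_2\to0$ and $s^{-1/(2k)}\Lambda/s\to0$ in probability. Since (10) is available for arbitrarily large fixed $t$, we also have $|w-v^*|_k\to0$ in probability. The coordinates of $v^*$ are bounded, so

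$$s^{-1/(2k)}|w|_{2k}\le s^{-1/(2k)}|v^*|_{2k}+|w-v^*|_k\to0.$$

Given $\mathbf X_0$ and $\tau$, each coordinate of $Y(X)$ has $L^{2k}$ norm $O(B)$. The Marcinkiewicz–Zygmund moment inequality gives $|y_l-w|_{2k}=O_P(\sqrt{d/s})$. Therefore $\varepsilon_1\to0$ in probability.

Finally, $\operatorname{av}((v^*)^j)\to\mu^jM_j(A)$ by the law of large numbers. The statistic $T_j$ does not depend on $t$, so part (a), with $t$ arbitrarily large, gives the same limit for $T_j$. This proves Theorem 3. □

## D PROOF OF THE PILOT-SIZE LAW

**Lower bound.** Apply Lemma 2 to a near-maximizer in the definition of $\Psi_{n,r}$. This gives a compactly supported $A'$, independent of $d$, that matches $2r+1$ moments of $A$ and has $\mathcal R_n(A')\ge\Psi_{n,r}(A)-\eta$. Its mean is $\mu>0$. For large $d$, every $P_{A',u}$ lies in the ball of radius $B$ and has directional law $A'$. Validity implies

$$Q_{A'}\big(\widehat{\mathcal R}_n\ge\Psi_{n,r}(A)-\eta\big)\ge1-\delta.$$

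Theorem 2 with $k=2r+2$ gives $\mathrm{TV}(Q_A,Q_{A'})\to0$, which proves (a).

**Validity of (3).** The supremum in (3) is a semialgebraic function of $(T_1,\dots,T_k,\varepsilon)$ and is therefore measurable. The coordinates of $v^*=\mathbf X_0g$ are i.i.d. copies of $\mu Z$ with $Z\sim A$.

With probability at least $1-2e^{-t}$, their empirical distribution function is uniformly within $\sqrt{t/(2s)}$ of the true one (Massart, 1990). Replacing summands one at a time then gives, for every $n$,

$$\overline{\mathcal R}_n(A)\le\overline{\mathcal R}_n(\nu_{v^*})+n\sqrt{t/(2s)}.$$

By Theorem 3(a), level $r$ fails with probability at most $(16r^2+2)e^{-t}\le\delta2^{-r}$. A union bound over $r$ proves validity.

**Attainment.** The case $r=0$ is trivial. For $k=2r\ge2$ we have $\operatorname{av}(v^k)=|v|_k^k$. The last constraint in (2) therefore implies

$$2|v|_k^k-(|v|_k+\varepsilon)^k\le T_k.$$

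By Theorem 3(b), with probability tending to one this bounds $|v|_k$ by a constant throughout $\mathcal C$. The constraints (2) then force the first $2r$ moments of $\nu_{v/\mu}$ to converge in probability to those of $A$, uniformly over $v\in\mathcal C$. Risk is invariant under positive scaling, so Lemma 2 proves (b). □

**Proof of Corollary 1.** Choose laws $\nu_r$ that match $2r$ moments of $A$ and have risk within $1/r$ of $\Psi_{n,r}(A)$. A compactly supported law is determined by its moments, so $\nu_r\to A$ weakly. The portmanteau theorem gives

$$\limsup_r\Psi_{n,r}(A)\le\overline{\mathcal R}_n(A)=\mathcal R_n(A).$$

If $m\ge d^{1-o(1)}$, Theorem 1(b) applies for every $r$, proving the first claim. If $m\le d^\gamma$ with $\gamma<1$, Theorem 1(a) applies for some $r\ge1$. Proposition 1 and Hoeffding's inequality give $\Psi_{n,r}(A)>\mathcal R_n(A)$ for all large $n$, proving the second. □

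## E PROOF OF THE LOGARITHMIC EXPONENT LAW

### E.1 The obstruction

Let $P$ be the gradient law. For $0<\pi<q$ with $\pi\le1/(2m)$, put $P'=(1-\pi)P+\pi\delta_{-Bu}$. Its mean is a positive multiple of $u$, and $(P')^{\otimes m}\ge\frac12P^{\otimes m}$.

Fix $q'\in(q,1)$. In a batch from $P'$, exactly $\lceil q'n\rceil$ draws come from the second component with probability $\exp(-n\,\mathrm{kl}(q',\pi)+o(n))$, where $\mathrm{kl}$ is binary relative entropy. On this event, the directional sum is negative with probability tending to one, since $(1-q')\mu<q'B$.

Letting $q'\downarrow q$, every exponent that bounds the risk of $P'$ at all batch sizes is at most

$$\mathrm{kl}(q,\pi)\le q\log(q/\pi).$$

Validity under $P'$ now gives $P^{\otimes m}(\widehat I>q\log(q/\pi))\le2\delta$. Take $\pi=1/(2m)$ if $2mq>1$, and let $\pi\uparrow q$ otherwise. This proves (a).

### E.2 A lower confidence bound for the signal

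Use two blocks $(x_i)$ and $(x_i')$, each of size $s=\lfloor m/2\rfloor$. Put $\delta_0=\delta/3$, $\kappa=B^2/s$, $\Sigma=\mathbb EXX^\top$ and $\vartheta=\operatorname{tr}\Sigma^2$. Define

$$T=s^{-2}\sum_{i,j}\langle x_i,x_j'\rangle,\qquad\widehat\vartheta=s^{-2}\sum_{i,j}\langle x_i,x_j'\rangle^2.$$

Their means are $\mu^2$ and $\vartheta$. Only pairs of terms that share an observation contribute to their variances. Since $\|\Sigma\|\le\sqrt\vartheta$,

$$\operatorname{Var}T\le\frac{2\mu^2\sqrt\vartheta}s+\frac\vartheta{s^2},\qquad\operatorname{Var}\widehat\vartheta\le\frac{2\,\mathbb E(X^\top\Sigma X)^2}s+\frac{B^4\vartheta}{s^2}\le2\kappa\vartheta^{3/2}+\kappa^2\vartheta.$$

If $\sqrt\vartheta\ge12\kappa/\delta_0$, Chebyshev's inequality gives $\mathbb P(\widehat\vartheta<\vartheta/2)\le\delta_0$. So, with probability at least $1-\delta_0$,

$$\sqrt\vartheta\le H:=\max\big\{(2\widehat\vartheta)^{1/2},\,12\kappa/\delta_0\big\}.$$

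Chebyshev's inequality also gives $T\le\big(\mu+\vartheta^{1/4}/\sqrt{s\delta_0}\big)^2$ with probability at least $1-\delta_0$. Hence, with probability at least $1-2\delta_0$,

$$\underline\mu:=\sqrt{T_+}-\sqrt{H/(s\delta_0)}\le\mu.$$

On a regular sequence $\vartheta=O(d)$. Thus $s\gg\sqrt d$ implies $T\to\mu^2$, $H/s\to0$ and $\underline\mu\to\mu$ in probability.

### E.3 Attaining the constant

Let $\lambda=B^{-1}[\log(s/\sqrt d)]_+$ and $\phi(y)=e^{|y|}-1-|y|$. Define

$$U=2\sup_{\|v\|=1}\frac1s\sum_i\phi(\lambda\langle x_i,v\rangle)+\frac{8e^{\lambda B}\log(1/\delta_0)}s,\qquad\widehat I=[\lambda\underline\mu-U]_+.$$

The variables $\phi(\lambda\langle x_i,u\rangle)$ lie in $[0,e^{\lambda B}]$. Call their mean $\Phi$. By the multiplicative Chernoff bound, their average falls below $\Phi/2$ with probability at most $\exp(-s\Phi/(8e^{\lambda B}))$. Therefore $\Phi\le U$ with probability at least $1-\delta_0$. Moreover,

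$$\mathbb Ee^{-\lambda\langle X,u\rangle}\le1-\lambda\mu+\Phi\le e^{-(\lambda\mu-\Phi)}.$$

Chernoff's inequality and a union bound now show that $e^{-n\widehat I}$ is valid.

It remains to prove $U=o_P(\lambda)$ on regular sequences. Put $h=2K\sqrt{\log s}$ and

$$D(v)=\sum_i(|\langle x_i,v\rangle|-h)_+^2.$$

For $\|v\|\le2$,

$$\mathbb Ee^{D(v)/(4K^2)}\le\big(1+2e^{-h^2/(4K^2)}\big)^s\le e^2.$$

The function $D$ is convex, and the unit ball lies in the convex hull of at most $5^d$ vectors of norm two. So $\sup_{\|v\|=1}D(v)\le8K^2d$ except with probability $5^de^{2-2d}\to0$.

Since $\phi(y)/y^2$ increases with $|y|$, for $|y|\le B$ we have

$$\phi(\lambda y)\le\phi(2\lambda h)+4e^{\lambda B}(|y|-h)_+^2/B^2.$$

The assumptions on $m$ give $\lambda h^2\to0$ and $\lambda\sqrt d\to\infty$. Using $e^{\lambda B}=s/\sqrt d$, we conclude that

$$U=O_P(\lambda^2h^2+d^{-1/2})=o_P(\lambda).$$

Hence $\widehat I=(1+o_P(1))\lambda\mu$, which proves (b). □
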